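# A Staircase of Efficiency Bounds for Average Regression Functionals with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of controls is comparable to the sample size, common estimators of treatment effects are noisier than the semiparametric efficiency bound predicts. We determine how much of the excess is unavoidable. We study average regression functionals when the regression is linear in $k=O(n)$ terms, with a well-conditioned Gram matrix and bounded moments of every order in each direction. Sparsity, normality and independence across terms are not assumed. Suppose the regressor distribution is known up to relative error $n^{-a}$, and the coefficients up to Euclidean error $n^{-a}$. For $\frac1{2j+4}<a<\frac1{2j+2}$, the minimax mean squared error over all estimators is $(V_j+o(1))/n$, where $V_j$ comes from $j$ steps of an explicit matrix recursion. The classical bound is $V_0$, and $V_j$ is attained by repeated leave-one-out debiasing. If the sample Gram matrix is also well conditioned, $V_j$ increases to the normalized risk of the design-conditional minimax linear estimator. That estimator is then asymptotically minimax among all estimators when both errors vanish more slowly than any power of $n$.

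## 1 Introduction

An observational study usually becomes more credible as controls are added, and its estimate usually becomes noisier. When the number of terms $k$ is proportional to the sample size $n$, the added noise is of first order, both for least squares and for doubly robust estimators (Cattaneo et al., 2018; Yadlowsky, 2022; Jiang et al., 2025). Is this a defect of those estimators, or a price that every estimator must pay?

We study the question for an *average regression functional*

$$\theta=\mathbb E[m(W,\gamma)],$$

where $\gamma(w)=\mathbb E[Y\mid W=w]$ is linear in $k$ terms and $m(w,\cdot)$ is a known linear map. Qiu (2022) contrasts two ways of estimating such a parameter. *Approach 1* starts from preliminary estimates of the nuisance parameters and removes their first-order effect by debiasing and cross-fitting (Chernozhukov et al., 2018; Newey and Robins, 2018). *Approach 2* conditions on the regressors and chooses linear weights that minimize the worst-case mean squared error, or MSE (Donoho, 1994; Armstrong and Kolesár, 2018, 2021). Qiu gives conditions under which his Approach 2 estimator is efficient when $k/n\to0$. When $k$ is proportional to $n$, he obtains asymptotic normality but no asymptotic optimality.

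In that regime, we show that the two approaches are the ends of one sequence of efficiency bounds. We localize the model in two ways. The likelihood ratio of the regressor distribution to a reference distribution is within $\varepsilon_n$ of one, and the coefficients are within $\delta_n$ of a reference vector. Approach 1 relies on the product condition $\sqrt n\delta_n\varepsilon_n\to0$. Theorem 5.1 describes what happens when this condition fails. Under moment and eigenvalue conditions, if $\sqrt n\delta_n\varepsilon_n^{j}$ grows polynomially for some $j\ge1$ while $\sqrt n\delta_n\varepsilon_n^{j+1}\to0$, the minimax MSE is $(V_j+o(1))/n$. Thus the root-$n$ rate survives, even with $k>n$, but the constant rises in discrete steps. Each step is attained by one more round of debiasing, with weights that account for the noise of the earlier rounds.

Theorem 5.2 identifies the top of the staircase when the sample Gram matrix is well conditioned. The limit of $V_j$ is the normalized risk of Qiu's estimator. If both radii are $n^{-o(1)}$, nothing is lost asymptotically by conditioning on the regressors, by using linear weights, or by replacing the population target with its sample version.

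The closest earlier work is as follows. Our estimator belongs to the family of higher-order influence function estimators of Robins et al. (2008); related $U$-statistics appear in Kong and Valiant (2018), Chen et al. (2024) and Liu et al. (2026). What we add is the optimal weighting and a matching lower bound, including the constant. Lu (2026) finds the minimax *rate* for a linear functional of the coefficients when $k/n>1$, over a fixed class of covariance matrices and with regressors generated from independent entries. That rate is slower than root-$n$, which is consistent with the divergence of $V_j$ in our examples. Neighborhoods of preliminary estimates are used by Balakrishnan et al. (2023), who derive rates without assuming linearity. Brown (1990) showed that conditioning on regressors with a known distribution can be suboptimal; our results measure how accurate that knowledge must be to lower the minimax risk. Maleki et al. (2026) list optimal functional estimation in the proportional regime as an open problem.

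Section 2 illustrates the bounds. Section 3 sets out the model, Section 4 defines the estimators, and Section 5 states the results. All proofs are in the Appendix.

## 2 Application: An average treatment effect with many controls

Consider a natural experiment in which treatment is close to a fair coin toss. Outcomes are linear in each arm in $d$ standardized controls, with error variance $\sigma^2$. Suppose $d/n\to\kappa$ and the squared length of the control vector is concentrated around $d$. The largest specification of Ferraz and Finan (2011), reanalyzed by Qiu (2022), has $d/n\approx0.14$.

Let $\sigma_m^2$ be the variance of the conditional treatment effect. Corollary 5.1 gives

$$V_j=\sigma_m^2+4\sigma^2\Big\{1+\tfrac12\sum_{r=1}^j(2\kappa)^r\Big\}+o(1).$$

Here $V_0$ is the bound of Hahn (1998). Table 1 reports the factor in braces.

**Table 1: Unavoidable inflation of the noise variance when $\varepsilon_n=\delta_n=n^{-a}$**

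| Range of $a$ | $j$ | $\kappa=0.14$ | $\kappa=0.4$ | $\kappa=1$ |
|---|---|---|---|---|
| $(1/4,\,1/2)$ | 0 | 1 | 1 | 1 |
| $(1/6,\,1/4)$ | 1 | 1.140 | 1.400 | 2 |
| $(1/8,\,1/6)$ | 2 | 1.179 | 1.720 | 4 |
| $(1/10,\,1/8)$ | 3 | 1.190 | 1.976 | 8 |
| $a\downarrow0$ | $\infty$ | 1.194 | 3 | $\infty$ |

In every row, the propensity score is known to be uniformly within $O(n^{-a})$ of one half. The inflation is therefore not caused by poor overlap.

## 3 General framework and related examples

### 3.1 Setup

We observe $n$ independent copies of $(Y,W)$, and all objects may depend on $n$. Let $p(w)\in\mathbb R^k$ be the vector of terms and put $m(w):=(m(w,p_1),\dots,m(w,p_k))'$. Fix a reference law $F$ for $W$, a vector $\beta_0$ and a variance bound $\sigma^2(w)$. Let

$$\mathcal F(\varepsilon):=\{\tilde F\ll F:\ |d\tilde F/dF-1|\le\varepsilon\}.$$

The neighborhood $\mathcal N_n$ consists of all laws under which

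$$W\sim\tilde F\in\mathcal F(\varepsilon_n),\qquad \mathbb E[Y\mid W]=p(W)'\beta,\qquad\|\beta-\beta_0\|\le\delta_n,\qquad \operatorname{Var}(Y\mid W)\le\sigma^2(W).$$

Throughout, $\varepsilon_n\to0$ and $\delta_n\to0$. The target is $\theta=\mathbb E_{\tilde F}[m(W)]'\beta$, and the normalized minimax risk is

$$R_n:=\inf_{\hat\theta}\ \sup_{\mathcal N_n}\ n\,\mathbb E(\hat\theta-\theta)^2 .$$

The infimum is over all estimators, including those that use $F$, $\beta_0$ and $\sigma^2(\cdot)$. One may regard $(F,\beta_0)$ as preliminary estimates from independent data, and $(\varepsilon_n,\delta_n)$ as their accuracy.

### 3.2 Examples

**Example 3.1. Average treatment effect.** Let $W=(X,T)$, where $T$ is binary and $X\in\mathbb R^d$ has first entry one. Take $p=(TX',(1-T)X')'$ and $m=(X',-X')'$. Under unconfoundedness, $\theta$ is the average treatment effect.

**Example 3.2. Coefficient in a controlled regression.** If $m$ is a constant unit vector, then $\theta=m'\beta$ is a single coefficient or contrast.

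## 4 The estimator

### 4.1 A recursion for the bounds

Starting from $\Sigma_0:=0$, define

$$\omega_r(w):=\frac1{\sigma^2(w)+p(w)'\Sigma_rp(w)/n},\qquad \Sigma_{r+1}:=\big(\mathbb E_F[\omega_r\,pp']\big)^{-1}.\tag{4.1}$$

Let $\sigma_m^2:=\operatorname{Var}_F(m'\beta_0)$ and $V_j:=\sigma_m^2+v_j$, where

$$v_j:=\min_{\alpha:\ \mathbb E_F[\alpha p]=\mathbb E_F[m]}\ \mathbb E_F\Big[\sigma^2\alpha^2+\frac1n(m-\alpha p)'\Sigma_j(m-\alpha p)\Big].\tag{4.2}$$

The constraint says that the function $\alpha$ represents the functional on the span of $p$. Under Assumption O below, the inverses exist and the minimizer is

$$\alpha_j=\omega_j\,p'\Big(\mu_j+\frac{\Sigma_jm}n\Big),\qquad \mu_j:=\Sigma_{j+1}\,\mathbb E_F\Big[m-\frac{\omega_j\,pp'\Sigma_jm}n\Big]\tag{4.3}$$

(Lemma B.1). The value $V_0$ is the classical efficiency bound of the linear model (Chamberlain, 1987). By induction $\Sigma_r$ is nondecreasing in $r$, and hence so is $V_r$. The fixed-point equation behind (4.1) is familiar from deterministic approximations to inverse sample covariance matrices (Louart and Couillet, 2018). Here each of its iterates yields a minimax bound.

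### 4.2 Repeated debiasing

Write $p_i=p(W_i)$, and similarly for other functions of $W_i$. For a set $I$ of observations, let $\hat\beta_0(I):=\beta_0$ and

$$\hat\beta_{r+1}(I):=\frac1{|I|}\sum_{i\in I}\Big\{\hat\beta_r(I\setminus i)+\Sigma_{r+1}\,\omega_r(W_i)\,p_i\big(Y_i-p_i'\hat\beta_r(I\setminus i)\big)\Big\}.\tag{4.4}$$

With $\hat\beta_j^{(i)}$ computed from all observations except $i$, our estimator is

$$\hat\theta_j:=\frac1n\sum_{i=1}^n\Big\{m_i'\hat\beta_j^{(i)}+\alpha_j(W_i)\big(Y_i-p_i'\hat\beta_j^{(i)}\big)\Big\}.\tag{4.5}$$

For $j=0$ this is the usual debiased estimator. Each further round multiplies the bias by $O(\varepsilon_n)$. The weights treat $\Sigma_r/n$ as the covariance matrix of $\hat\beta_r$, so that $1/\omega_r$ plays the role of the variance of the next residual.

### 4.3 The conditional minimax estimator

Let $\mathbb E_n$ denote the sample average, $\hat P:=\mathbb E_n[m]$ and $\hat H:=\mathbb E_n[pp'/\sigma^2]$. For a fixed $b>0$, put $\lambda_n:=1/(nb^2)$ and

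$$\tilde\theta:=\hat P'(\hat H+\lambda_nI)^{-1}\mathbb E_n[pY/\sigma^2],\qquad \hat v(\lambda):=\hat P'(\hat H+\lambda I)^{-1}\hat P .$$

For constant $\sigma^2$, $\tilde\theta$ is the estimator of Qiu (2022) for the ball $\|\beta\|\le b$, and $\hat v(\lambda_n)/n$ is the minimized value of his conditional criterion. This estimator uses neither $F$ nor $\beta_0$. Define $v_\infty:=\mathbb E_F[\hat v(\lambda_n)]$ and $V_\infty:=\sigma_m^2+v_\infty$.

## 5 Asymptotic results

**Assumption O.** *There are constants $C$ and $C_q$, not depending on $n$, such that:*

1. *$k\le Cn$, $\|\beta_0\|\le C$ and $C^{-1}\le\sigma^2(w)\le C$;*
2. *the smallest eigenvalue of $\mathbb E_F[pp']$ is at least $C^{-1}$;*
3. *$\mathbb E_F[|h'p|^q+|h'm|^q]\le C_q$ for every $q\ge2$ and every unit vector $h$.*

Condition 3 covers sub-Gaussian vectors with dependent entries, as well as polynomials of fixed degree in Gaussian controls. It excludes a growing number of dummies for rare categories.

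### 5.1 The exact risk at each step

**Theorem 5.1.** *Suppose Assumption O holds, and fix an integer $j\ge0$.*

*(i) If $\sqrt n\,\delta_n\varepsilon_n^{j+1}\to0$, then $\sup_{\mathcal N_n}n\,\mathbb E(\hat\theta_j-\theta)^2\le V_j+o(1)$.*

*(ii) If $\sqrt n\min\{\varepsilon_n,\delta_n\varepsilon_n^j\}\ge n^\eta$ for some $\eta>0$ and all large $n$, then $R_n\ge V_j-o(1)$.*

*In particular, if $\varepsilon_n=\delta_n=n^{-a}$ with $\frac1{2j+4}<a<\frac1{2j+2}$, then $R_n=V_j+o(1)$ and $\hat\theta_j$ is asymptotically minimax.*

**Corollary 5.1.** *Suppose Assumption O holds and $\sigma^2$ is constant.*

*(i) In Example 3.1, suppose that under $F$ the treatment is independent of $X$ with fixed probabilities $\pi_t=\Pr(T=t)$, that $\mathbb E_F[XX']=I$, and that $\|X\|^2/n\to\kappa$ in probability. Then*

$$V_j=\sigma_m^2+\sum_{t=0,1}\frac{\sigma^2}{\pi_t}\Big\{1+(1-\pi_t)\sum_{r=1}^j\Big(\frac\kappa{\pi_t}\Big)^r\Big\}+o(1).$$

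*(ii) In Example 3.2, if $\mathbb E_F[pp']=I$ and $\|p\|^2/n\to\kappa$ in probability, then $V_j=\sigma^2(1+\kappa+\dots+\kappa^j)+o(1)$.*

**Remark 5.1.** In Example 3.1 one block of $p$ is always zero, so $\|m-\alpha p\|\ge\|X\|$ for every $\alpha$. Thus $V_1-V_0\ge ck/n$ for some $c>0$, under any design satisfying Assumption O. With $k$ proportional to $n$, no estimator attains the classical bound on $\mathcal N_n$ once $\sqrt n\delta_n\varepsilon_n$ grows polynomially.

**Remark 5.2.** As in Robins et al. (2009), the lower bound perturbs the design and the regression together. We hide a chain of $j$ random vectors in a small tilt of $F$ and move $\beta$ along them. The prior is chosen so that their posterior is nearly Gaussian for any $F$ satisfying Assumption O. Its mean reproduces a least favorable direction that depends on the *sample* of regressors. Each link in the chain costs a factor of about $\varepsilon_n$, which produces the thresholds.

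**Remark 5.3.** At a boundary $a=1/(2j+4)$, the theorem places $R_n$ between $V_j$ and $V_{j+1}$, up to $o(1)$, but does not determine it. The results concern worst-case risk and do not exclude improvements at particular distributions.

### 5.2 The limit of the staircase

**Assumption M.** *For some $c\in(0,1)$, under sampling from $F$, $\|\mathbb E_n[pp']\|\le1/c$ with probability tending to one, and the smallest eigenvalue of $n^{-1}\sum_{i\le(1-c)n}p_ip_i'$ is at least $c$ with probability $1-O(n^{-3})$.*

This holds, for instance, for standard normal $p$ with $\limsup k/n<1$.

**Theorem 5.2.** *Suppose Assumptions O and M hold.*

*(i) $\sup_{\mathcal N_n}n\,\mathbb E(\tilde\theta-\theta)^2\le V_\infty+o(1)$.*

*(ii) If $\varepsilon_n=n^{-o(1)}$ and $\delta_n=n^{-o(1)}$, then $R_n=V_\infty+o(1)$.*

*(iii) There are constants $C_0$ and $\varrho<1$ such that, for every fixed $j\ge1$,*

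$$V_\infty-C_0\varrho^{2j}-o(1)\le V_j\le V_\infty+o(1).$$

**Remark 5.4.** Keep the assumptions of (ii), but let $\beta$ range over Qiu's whole ball $\|\beta\|\le b$. The normalized minimax risk is then $\max_{\|\beta\|\le b}\operatorname{Var}_F(m'\beta)+v_\infty+o(1)$, and $\tilde\theta$ attains it. The upper bound follows from the proof of (i), which is uniform over bounded $\beta$. For the lower bound, apply (ii) with $\delta_n=1/\log n$ and $\beta_0$ equal to $1-\delta_n/b$ times a maximizer.

# Appendix

## Notations

Unless stated otherwise, the $W_i$ are drawn from some $\tilde F\in\mathcal F(1)$, and $\mathbb E$ refers to that law. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|Z\|_q:=(\mathbb E\|Z\|^q)^{1/q}$. Constants $C$ may depend on $j$ and on the moment order, but not on $n$ or $\tilde F$. A nonrandom vector or matrix is *bounded* if its norm is at most $C$.

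A function $\xi(w)\in\mathbb R^k$ is *regular* if it satisfies the moment bounds of Assumption O(3). Regularity is preserved under multiplication by a bounded matrix, or by a scalar function with bounded moments of all orders. If $\xi$ is regular and $y$ is independent of $W$, then

$$\|\xi(W)\|_q\le C\sqrt n,\qquad\|\xi(W)'y\|_q\le C\|y\|_q .\tag{N.1}$$

Expanding the fourth power also gives $\|\hat P\|_4\le C$.

We write $Z\prec t_n$ if, for all $\eta,D>0$, $\Pr(\|Z\|>n^\eta t_n)\le n^{-D}$ for large $n$, uniformly over $\mathcal F(1)$. For regular $\xi$ and $\bar\xi$,

$$\xi_i\prec\sqrt n,\qquad\mathbb E_n[\xi\bar\xi']\prec1,\qquad\mathbb E_n[\xi]\prec1.\tag{N.2}$$

The first bound follows from (N.1). By Cauchy–Schwarz, the other two reduce to $\mathbb E_n[\xi\xi']\prec1$. That follows from the first inequality below, applied to $n^{-1}\xi_i\xi_i'\mathbf 1\{\|\xi_i\|^2\le n^{1+\eta/2}\}$.

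We use three published inequalities.

* *Matrix Chernoff* (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le\ell$ and $\|\sum\mathbb EX_i\|\le\mu$, we have $\Pr(\|\sum X_i\|\ge t)\le k(e\mu/t)^{t/\ell}$ for $t\ge e\mu$.
* *Van Trees* (Gill and Levit, 1995). Let $t$ have density $\bar t^{-1}\cos^2(\pi t/2\bar t)$ on $[-\bar t,\bar t]$, and let the data follow a smooth model with Fisher information at most $\mathcal I$. Then $\mathbb E\operatorname{Var}(t\mid\text{data})\ge(\mathcal I+\pi^2/\bar t^2)^{-1}$.
* *Brascamp and Lieb (1976).* If $u$ has density proportional to $e^{-\Phi}$ on a ball, with $\nabla^2\Phi\succeq(n/2)I$, then $\operatorname{Var}\psi(u)\le(2/n)\sup\|\nabla\psi\|^2$.

## A Proofs of main results

Fix $j$ and reverse the order of the recursion by setting

$$S_r:=\Sigma_{j+1-r},\qquad\nu_r:=\omega_{j-r},\qquad B_r:=I-\nu_r\,pp'S_r,\qquad\rho:=m-\alpha_jp .$$

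For $1\le r\le j$ we have $\mathbb E_FB_r=0$ and $1/\nu_r=\sigma^2+p'S_{r+1}p/n$. Also $\mathbb E_F\rho=0$ and $S_{j+1}=0$. For $1\le r\le j+1$, let

$$\phi_r(w_1,\dots,w_r):=B_{r-1}(w_r)\cdots B_1(w_2)\,\rho(w_1).$$

Let $z_r$ be the average of $\phi_r$ over ordered $r$-tuples of distinct observations, and let $z_r^{(i)}$ be the same average with observation $i$ removed. Put

$$x_{ri}:=p_i'S_rz_r^{(i)},\qquad\hat\alpha_i:=\alpha_j(W_i)+\sum_{r=1}^j\nu_r(W_i)\,x_{ri}.$$

Since $z_r=n^{-1}\sum_iz_r^{(i)}$ and $z_{r+1}=n^{-1}\sum_iB_r(W_i)z_r^{(i)}$, we have

$$z_{r+1}=z_r-\mathbb E_n[\nu_rx_rp],\qquad\hat P-\mathbb E_n[\hat\alpha p]=z_{j+1}.\tag{A.1}$$

Substituting (4.4) repeatedly into (4.5) gives

$$\hat\theta_j=\hat P'\beta_0+\mathbb E_n[\hat\alpha\,(Y-p'\beta_0)].\tag{A.2}$$

For the lower bounds, let $J(f):=2\hat P'f-f'\hat Hf$. A statistic $f\in\mathbb R^k$ has *depth $j$* if

$$f=f_0+\sum_{r=1}^jA_r\tilde z_r,\qquad\tilde z_r=\mathbb E_n[c_r]+\sum_{l<r}\mathbb E_n[Q_{rl}]\,\tilde z_l,\qquad Q_{rl}=D_{rl}+\xi_{rl}\bar\xi_{rl}',\tag{A.3}$$

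where $f_0,A_r,D_{rl}$ are bounded and $c_r,\xi_{rl},\bar\xi_{rl}$ are regular.

### Proof of Theorem 5.1

**Statement (i).** Let $e=Y-p'\beta$. By (A.1) and (A.2),

$$\hat\theta_j-\theta=(\hat P-\mathbb Em)'\beta+\mathbb E_n[\hat\alpha e]-z_{j+1}'(\beta-\beta_0).$$

By Lemma B.2(i), $n$ times the second moment of the last term is at most $C\delta_n^2(n\varepsilon_n^{2j+2}+1)\to0$. The first two terms are uncorrelated. The first contributes $\operatorname{Var}(m'\beta)=\sigma_m^2+o(1)$. By Lemma B.2(iii), the second contributes at most $\mathbb E[\sigma_i^2\hat\alpha_i^2]=v_j+o(1)$.

**Statement (ii).** Let $\eta'=\eta/(4j+4)$. All bounds below are uniform over $\mathcal F(n^{-\eta'})$. Lemma B.3 supplies a statistic $f^\circ$, and a statistic $f$ of depth $j$, such that

$$\|f^\circ\|_2\le C,\qquad\mathbb EJ(f^\circ)=v_j+o(1),\qquad f-f^\circ=o_p(1),\qquad J(f)-J(f^\circ)=o_p(1).$$

Now $J(f^\circ)\le2\|\hat P\|\|f^\circ\|$, and the right side is bounded in $L^{4/3}$. Therefore

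$$\mathbb E\min\{J(f)_+,A\}\ge v_j-CA^{-1/3}-o(1).$$

Apply Lemma C.1 and let $A\to\infty$. ∎

### Proof of Corollary 5.1

By Cauchy–Schwarz and Assumption O(3), $\|\mathbb E_F[\psi\,pp']\|\le C\|\psi\|_2$ for scalar $\psi$. So in (4.1) we may replace the bounded function $\omega_r$ by its limit in probability.

In (i), induction shows that $\Sigma_r$ is within $o(1)$ of $\operatorname{diag}(y_{r1}I,y_{r0}I)$, where $y_{0t}=0$ and $y_{r+1,t}=(\sigma^2+\kappa y_{rt})/\pi_t$. Formula (4.3) then gives $\alpha_j=T/\pi_1-(1-T)/\pi_0+o(1)$ in every $L^q$. Hence

$$v_j=\sum_{t=0,1}\frac{\sigma^2+\kappa y_{jt}(1-\pi_t)}{\pi_t}+o(1),$$

which is the stated value.

In (ii), $\Sigma_r=y_rI+o(1)$ with $y_0=0$ and $y_{r+1}=\sigma^2+\kappa y_r$. For constant $m$, the objective in (4.2) equals $\mathbb E_F[\alpha^2/\omega_j]-m'\Sigma_jm/n$ under the constraint. Its minimum is $m'\Sigma_{j+1}m+o(1)$. ∎

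### Proof of Theorem 5.2

**Statement (i).** With $f=(\hat H+\lambda_nI)^{-1}\hat P$,

$$\tilde\theta-\theta=(\hat P-\mathbb Em)'\beta+f'\mathbb E_n[pe/\sigma^2]-\lambda_nf'\beta .$$

The first two terms are uncorrelated. They contribute $\operatorname{Var}(m'\beta)$ and at most $\mathbb E[f'\hat Hf]\le\mathbb E\hat v(\lambda_n)$. The last contributes at most $C\lambda_n\mathbb E\|f\|^2$. Lemma D.1 completes the argument.

**Statements (ii) and (iii).** Take $c_1<c_2$ from Lemma D.1, put $\varrho=1-c_1/c_2$, and now let

$$f=c_2^{-1}\sum_{r=0}^{j-1}(I-\hat H/c_2)^r\hat P .$$

This statistic has depth $j$. When the spectrum of $\hat H$ lies in $[c_1,c_2]$, we have $\|f\|\le\|\hat P\|/c_1$ and

$$J(f)=\hat P'\hat H^{-1}\{I-(I-\hat H/c_2)^{2j}\}\hat P\ge(1-\varrho^{2j})\,\hat v(\lambda_n).$$

By Lemma D.1, $\mathbb E\min\{J(f)_+,A\}\ge(1-\varrho^{2j})v_\infty-C/A-o(1)$, and $v_\infty$ is bounded. Lemma C.1 therefore gives

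$$R_n\ge V_\infty-C_0\varrho^{2j}-o(1)\tag{A.4}$$

whenever the radii satisfy the condition of Theorem 5.1(ii).

In (ii) that condition holds for every $j$, so (A.4) and (i) give the result. For (iii), take $\varepsilon_n=\delta_n=n^{-1/(2j+3)}$. Then $R_n=V_j+o(1)$ by Theorem 5.1, and (A.4) and (i) give the two inequalities. ∎

## B Lemmas on repeated debiasing

**Lemma B.1.** *Under Assumption O, each $\Sigma_r$ exists and is bounded, $\mu_j$ is bounded, $\alpha_j$ has bounded moments, and $\rho$ is regular. The function $\alpha_j$ solves (4.2), and*

$$\sigma^2\alpha_j=p'\mu_j+p'\Sigma_j\rho/n.\tag{B.1}$$

*Proof.* Suppose $\Sigma_r$ is bounded. For a unit vector $h$, Cauchy–Schwarz and (N.1) give

$$\mathbb E_F[\omega_r(h'p)^2]\ge\frac{(\mathbb E_F(h'p)^2)^2}{\mathbb E_F[(h'p)^2/\omega_r]}\ge\frac1C .$$

So $\Sigma_{r+1}$ is bounded. The scalar $p'\Sigma_jm/n$ has bounded moments, which gives the claims about $\mu_j$, $\alpha_j$ and $\rho$. The constraint in (4.2) and the identity (B.1) follow from (4.3). Finally, (B.1) is the first-order condition of the convex problem (4.2), with multiplier $\mu_j$. ∎

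**Lemma B.2.** *Suppose Assumption O holds and $\tilde F\in\mathcal F(\varepsilon)$ with $\varepsilon\le1$. Put $\bar\varepsilon=\varepsilon+n^{-1/2}$. Let $A$ be a bounded matrix and $h$ a unit vector. Then the following hold, and (i) and (ii) also hold for the $z_r^{(i)}$.*

*(i) $\mathbb E\|z_r\|^2\le C$, $\|\mathbb Ez_r\|\le C\varepsilon^r$ and $\mathbb E(h'z_r)^2\le C(\varepsilon^{2r}+1/n)$.*

*(ii) $\mathbb E[z_r'Az_l]=\mathbf 1\{r=l\}\,n^{-r}\mathbb E_F[\phi_r'A\phi_r]+O(\bar\varepsilon)$.*

*(iii) $\mathbb E[\sigma_i^2\hat\alpha_i^2]=v_j+O(\bar\varepsilon)$.*

*(iv) There are variables $\Delta_{ri}$, $r\le j$, with $\|\Delta_{ri}\|_2\le C\bar\varepsilon$ such that*

$$p_i'S_1z_1=x_{1i}+p_i'S_1\rho_i/n+\Delta_{1i},$$

$$p_i'S_rz_r=x_{ri}-(1-\sigma_i^2\nu_{r-1,i})\,x_{r-1,i}+\Delta_{ri}\qquad(r\ge2).$$

*Proof.* For $y$ independent of $W$, (N.1) and Hölder's inequality conditional on $y$ give

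$$\|B_r(W)y\|_q\le C\sqrt n\,\|y\|_q,\qquad\|h'B_r(W)y\|_q\le C\|y\|_q .\tag{B.2}$$

Since $B_r$ and $\rho$ are centered under $F$, their means under $\tilde F$ have norm at most $C\varepsilon$. Let $\phi_{r,c}$ be any function obtained from $\phi_r$ by keeping $c$ arguments and integrating out the others. Applying these bounds from right to left gives

$$\|\phi_{r,c}\|_q\le C\varepsilon^{r-c}n^{c/2},\qquad\|h'\phi_{r,c}\|_q\le C\varepsilon^{r-c}n^{(c-1)_+/2}.\tag{B.3}$$

Expand the expected product of two $U$-statistics according to which arguments coincide. There are finitely many patterns. A pattern with $c$ shared observations has weight $n^{-c}(1+O(1/n))$, and its unshared arguments are integrated out.

*Statement (i)* follows from this expansion and (B.3).

*Statement (ii).* A pattern with $c$ shared observations contributes $O(\varepsilon^{r+l-2c})$, so only $c=r=l$ matters. Then the second tuple is a permutation of the first. The identity permutation gives the stated term, because replacing $\tilde F$ by $F$ costs $O(\varepsilon)$. We show by induction on $r$ that every other permutation has expectation $O(n^{r-1/2})$.

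If the two tuples end with the same observation, integrate it out. This replaces $A$ by $\mathbb E[B_{r-1}'AB_{r-1}]$, whose norm is at most $Cn$, and the induction hypothesis applies. Otherwise write

$$\phi_r=\phi_{r-1}-\nu_{r-1}(w_r)\,p(w_r)\cdot p(w_r)'S_{r-1}\phi_{r-1}.$$

Both $\phi_{r-1}$ and the last scalar factor have $L^q$ norms $O(n^{(r-1)/2})$. The two leading vectors $p$ belong to different observations, so their product through $A$ is $O(\sqrt n)$ in $L^q$. Hölder's inequality gives the claim.

*Statement (iii).* Observation $i$ is independent of the $z_r^{(i)}$. So by (i) and (ii),

$$\mathbb E[\sigma_i^2\hat\alpha_i^2]=\mathbb E_F[\sigma^2\alpha_j^2]+\sum_{r=1}^jn^{-r}\mathbb E_F[\phi_r'K_r\phi_r]+O(\bar\varepsilon),\qquad K_r:=S_r\mathbb E_F[\sigma^2\nu_r^2pp']S_r .$$

Using $\mathbb E_F[\nu_rpp']=S_r^{-1}$ and the formula for $1/\nu_r$, direct multiplication gives

$$K_r+\frac1n\mathbb E_F[B_r'S_{r+1}B_r]=S_r-\frac{S_{r+1}}n .$$

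Let $U_r:=n^{-r}\mathbb E_F[\phi_r'S_r\phi_r]$. The $r$th summand is then $U_r-U_{r+1}+O(1/n)$. Since $U_{j+1}=0$, the sum telescopes to $\mathbb E_F[\rho'\Sigma_j\rho]/n+O(1/n)$, as required.

*Statement (iv).* Let $y_{rl}$ be the average of $\phi_r$ over tuples with observation $i$ in position $l$. Then

$$z_r=\Big(1-\frac rn\Big)z_r^{(i)}+\frac1n\sum_{l=1}^ry_{rl}.$$

We have $y_{11}=\rho_i$, and $y_{rr}=z_{r-1}^{(i)}-\nu_{r-1,i}\,x_{r-1,i}\,p_i$ for $r\ge2$. Multiply by $p_i'S_r$ and use $\nu_{r-1}\,p'S_rp/n=1-\sigma^2\nu_{r-1}$. This gives the stated identities, up to $O(1/n)$ in $L^2$ and the terms $p_i'S_ry_{rl}/n$ with $l<r$.

Given $W_i$, each $p_i'S_ry_{rl}$ is a $U$-statistic in the other observations. Keep $c$ of its arguments and integrate out the rest. If position $r$ is kept, (B.2) and (B.3) bound the $L^2$ norm of the resulting kernel by $Cn^{(c+1)/2}$. If position $r$ is integrated out, the bound is $C\varepsilon n^{(c+2)/2}$. The expansion above then yields $\|p_i'S_ry_{rl}\|_2\le C(\sqrt n+\varepsilon n)$. ∎

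**Lemma B.3.** *Suppose Assumption O holds, and let $0<\eta'\le1/2$ and $f^\circ:=\mu_j+\sum_{r=1}^jS_rz_r$. There is a statistic $f$ of depth $j$ such that, uniformly over $\mathcal F(n^{-\eta'})$,*

$$\|f^\circ\|_2\le C,\qquad\mathbb EJ(f^\circ)=v_j+o(1),\qquad f-f^\circ=o_p(1),\qquad J(f)-J(f^\circ)=o_p(1).$$

*Proof.* The first claim is Lemma B.2(i). Sum the identities in Lemma B.2(iv), and use (B.1) and $\sigma^2\nu_j=1$. This gives $p_i'f^\circ=\sigma_i^2\hat\alpha_i+\sum_r\Delta_{ri}$. By (A.1),

$$J(f^\circ)=\mathbb E_n[\sigma^2\hat\alpha^2]+2z_{j+1}'f^\circ-\mathbb E_n\Big[\Big(\sum_r\Delta_r\Big)^2\Big/\sigma^2\Big].$$

By Lemma B.2, its expectation is $v_j+o(1)$.

To construct $f$, drop the errors $\Delta_{ri}$. That is, let $\tilde z_1=\mathbb E_n[\rho]$, $\tilde x_{1i}=p_i'S_1(\tilde z_1-\rho_i/n)$ and

$$\tilde z_{r+1}=\tilde z_r-\mathbb E_n[\nu_r\tilde x_rp],\qquad\tilde x_{r+1,i}=p_i'S_{r+1}\tilde z_{r+1}+(1-\sigma_i^2\nu_{ri})\,\tilde x_{ri}.$$

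The last term acts as the Onsager correction does in message passing (Donoho et al., 2009). Put $f=\mu_j+\sum_{r\le j}S_r\tilde z_r$.

Since $0\le1-\sigma^2\nu_r\le1$, each $\tilde x_{ri}$ is a linear combination of $p_i'S_1\rho_i/n$ and the $p_i'S_l\tilde z_l$, $l\le r$, with coefficients that are bounded functions of $W_i$. Hence $f$ has the form (A.3).

Subtract the two recursions and use $\|\mathbb E_n[yp]\|^2\le\|\mathbb E_n[pp']\|\,\mathbb E_n[y^2]$. By induction,

$$\|f-f^\circ\|\le C\big(1+\|\mathbb E_n[pp']\|\big)^j\sum_r\big(\mathbb E_n\Delta_r^2\big)^{1/2}=O_p(n^{-\eta'/2}).$$

Since $\hat P\prec1$ and $\hat H\prec1$, it follows that $J(f)-J(f^\circ)=o_p(1)$. ∎

## C The least favorable prior

**Lemma C.1.** *Suppose Assumption O and the condition of Theorem 5.1(ii) hold, and let $\eta'=\eta/(4j+4)$. Let $f$ have depth $j$, with $f=O_p(1)$ uniformly over $\mathcal F(n^{-\eta'})$. Then, for every fixed $A>0$,*

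$$R_n\ge\sigma_m^2+\inf_{\tilde F\in\mathcal F(n^{-\eta'})}\mathbb E_{\tilde F}\min\{J(f)_+,A\}-o(1).$$

*Proof.* Put $L=n^{\eta'}$ and $s=\varepsilon_n/L^2$. The condition on the radii gives

$$L/\sqrt n\le\varepsilon_n/L=sL,\qquad s^{-j}/\sqrt n=o(\delta_n).\tag{C.1}$$

Fix $\bar t>0$, on which constants may now depend. Draw $t_1$ and $t_2$ independently from the van Trees density on $[-\bar t,\bar t]$. Write $\mathbf W=(W_1,\dots,W_n)$. When $j=0$, the vector $u$ below is absent and Step 2 is not needed.

**Step 1: the prior on designs.** Stack the $c_r$ of (A.3) into $c(w)\in\mathbb R^{jk}$, and the $Q_{rl}$ into a strictly block lower triangular matrix $Q(w)$. Let

$$\Lambda=\operatorname{diag}(sI,s^2I,\dots,s^jI),\qquad N(w)=\Lambda Q(w)\Lambda^{-1}.$$

The nonzero blocks of $N$ are $s^{r-l}Q_{rl}$ with $r>l$. For $u=(u^1,u^2)\in\mathbb R^{2jk}$, define

$$\tau_u(w)=u^{1\prime}\Lambda c(w)+u^{1\prime}N(w)u^1+u^{2\prime}N(w)u^2 .$$

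Let $M=1+\sup_n(4jk/n)^{1/2}$. On the ball $\|u\|\le M$, the variable $\tau_u(W)$ has $L^q$ norms at most $Cs$. So do its first two derivatives in $u$ along any unit direction.

Choose a smooth function $\chi$ with $\chi(x)=x$ for $|x|\le sL$, $|\chi|\le2sL$, $|\chi'|\le1$ and $|\chi''|\le C/(sL)$. Let $g$ be $m'\beta_0$ clipped to $[-L,L]$. Given $t_1$, let $(u,\mathbf W)$ have law proportional to

$$\mathbf 1\{\|u\|\le M\}\,e^{-n\|u\|^2/2}\,du\ \prod_{i=1}^n\exp\Big\{\chi(\tau_u(W_i))+\frac{t_1g(W_i)}{\sqrt n}\Big\}F(dW_i).\tag{C.2}$$

Given $(t_1,u)$, the $W_i$ are independent draws from a tilt $\tilde F$ of $F$; call its normalizing constant $Z(u)$. By (C.1) the exponent is $O(\varepsilon_n/L)$. So for large $n$, $\tilde F$ lies in both $\mathcal F(\varepsilon_n)$ and $\mathcal F(n^{-\eta'})$.

Given $t_1$, the density of $u$ is proportional to $\exp\{-n\|u\|^2/2+n\log Z(u)\}$ on the ball. The derivative bounds imply

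$$\|\nabla^2\log Z\|=\big\|\mathbb E_{\tilde F}\nabla^2\chi(\tau_u)+\operatorname{Var}_{\tilde F}\nabla\chi(\tau_u)\big\|\le Cs,\qquad\|\nabla_u\mathbb E_{\tilde F}g\|\le Cs .$$

By the Brascamp–Lieb inequality, $\operatorname{Var}(\mathbb E_{\tilde F}g\mid t_1)=o(1/n)$, uniformly in $t_1$.

Let $\Theta(t_1)=\mathbb E[\mathbb E_ng\mid t_1]$. The law of $\mathbf W$ given $t_1$ is an exponential family with statistic $\sqrt n\,\mathbb E_ng$. Its Fisher information and $\sqrt n\,\Theta'(t_1)$ both equal

$$\operatorname{Var}(\sqrt n\,\mathbb E_ng\mid t_1)=\mathbb E[\operatorname{Var}_{\tilde F}g\mid t_1]+n\operatorname{Var}(\mathbb E_{\tilde F}g\mid t_1)=\sigma_m^2+o(1).$$

Here we used that clipping changes $m'\beta_0$ in $L^2$ by less than any power of $1/n$. It follows that

$$\sqrt n\,\{\mathbb E_{\tilde F}[m]'\beta_0-\Theta(0)\}=t_1\sigma_m^2+o_p(1).\tag{C.3}$$

**Step 2: the posterior of $u$.** By (C.2), the law of $u$ given $\mathbf W$ does not depend on $t_1$. Let hats denote sample averages. By (N.2), $\hat c\prec1$, $\hat Q\prec1$ and $\hat N\prec s$. These bounds are uniform over designs, so they also hold under the mixture.

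When $\|\hat N\|\le1/4$, let $\Gamma$ be the Gaussian law with density proportional to $\exp\{-n\|u\|^2/2+\sum_i\tau_u(W_i)\}$. Under $\Gamma$, the vectors $u^1$ and $u^2$ are independent with the same covariance matrix,

$$n^{-1}(I-\hat N-\hat N')^{-1}\preceq(2/n)I .$$

Their means are $\bar u:=(I-\hat N-\hat N')^{-1}\Lambda\hat c$ and $0$. On the negligible event $\|\hat N\|>1/4$, let $\Gamma$ be the point mass at zero and put $\bar u=0$.

The true posterior and $\Gamma$ agree after conditioning on

$$\mathcal U=\{u:\ \|u\|\le M,\ \max_i|\tau_u(W_i)|\le sL\}.$$

Under (C.2), $\Pr(u\notin\mathcal U)\le CnL^{-q}$, which tends to zero for large $q$. We now show that $\Pr(u\notin\mathcal U)\to0$ also when $u$ is drawn from $\Gamma$.

Since $\bar u\prec s$, Chebyshev's inequality gives $\|u\|\le M$ with probability tending to one. Next, define $\bar u_{(i)}$ as $\bar u$ with the $i$th summands deleted, so that it is independent of $W_i$. Outside an event of probability smaller than any power of $1/n$,

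$$(I-\hat N-\hat N')(\bar u-\bar u_{(i)})=\frac1n\big\{\Lambda c_i+(N_i+N_i')\bar u_{(i)}\big\}.$$

By (N.1), the right side is $\prec n^{-1/2}$. Let $\xi$ be any of the regular functions in (A.3). For each block $r$,

$$\xi_i'\bar u_r=\xi_i'\bar u_{(i),r}+\xi_i'(\bar u-\bar u_{(i)})_r\prec1 .$$

The variances of $\xi_i'u_r^1$ and $\xi_i'u_r^2$ under $\Gamma$ are at most $2\|\xi_i\|^2/n\prec1$. Hence $\tau_u(W_i)\prec s$, and a union bound proves the claim. Replacing the true posterior by $\Gamma$ therefore changes the joint law by $o(1)$ in total variation.

Finally, $y=\Lambda^{-1}\bar u$ solves

$$(I-\hat Q-\Lambda^{-2}\hat Q'\Lambda^2)\,y=\hat c,$$

whereas (A.3) says that $(I-\hat Q)\tilde z=\hat c$. Triangularity gives $\Lambda^{-2}\hat Q'\Lambda^2\prec s^2$ and $(I-\hat Q)^{-1}=\sum_{r<j}\hat Q^r\prec1$. So $y-\tilde z\prec s^2$. Define

$$\mathcal Au^1:=\sum_{r=1}^js^{-r}A_ru_r^1,\qquad\bar f:=f_0+\mathcal A\bar u .$$

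Then $\bar f-f\prec s^2$, and $J(\bar f)-J(f)=o_p(1)$.

**Step 3: the prior on regressions.** Let $Y_i$ be conditionally normal with mean $p_i'\beta$ and variance $\sigma_i^2$, where

$$\sqrt n(\beta-\beta_0)=t_2\,(f_0+\mathcal Au^1)+(\bar t^2-t_2^2)^{1/2}\,\mathcal Au^2 .$$

By (C.1), $\|\beta-\beta_0\|\le Cs^{-j}/\sqrt n=o(\delta_n)$. So for large $n$ the prior is supported on $\mathcal N_n$.

Under $\Gamma$, the vectors $u^1$ and $u^2$ have the same covariance. Hence

$$\sqrt n(\beta-\beta_0)=t_2\bar f+\zeta,\tag{C.4}$$

where, given $\mathbf W$, $\zeta$ is centered normal and its covariance *does not depend on $t_2$*. That covariance has norm at most $Cs^{-2j}/n\to0$, so $\hat P'\zeta=o_p(1)$.

Under the original law, conditioning on $(t_1,t_2,u)$ shows that $\sqrt n(\hat P-\mathbb E_{\tilde F}m)'(\beta-\beta_0)=O_p(\delta_n)$. Combining these facts with (C.3), we obtain

$$\sqrt n\,\{\theta-\Theta(0)\}=\vartheta+o_p(1),\qquad\vartheta:=t_1\sigma_m^2+t_2\hat P'\bar f.\tag{C.5}$$

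**Step 4: the Bayes risk.** Let $G=\{|\hat P'\bar f|\le A'\}$ for a constant $A'$. On $G$, $|\vartheta|$ is bounded by a constant $A''$. Given any estimator $\hat\theta$, let $\hat\vartheta$ be $\sqrt n\{\hat\theta-\Theta(0)\}$ clipped at $\pm(A''+1)$. By (C.5), uniformly over estimators,

$$n\,\mathbb E(\hat\theta-\theta)^2\ge\mathbb E[\mathbf 1_G(\hat\vartheta-\vartheta)^2]-o(1).$$

The integrand on the right is bounded, so by Step 2 we may evaluate it with $u$ drawn from $\Gamma$.

Under that law, the distribution of $\mathbf W$ depends only on $t_1$. By (C.4), the distribution of the outcomes given $\mathbf W$ depends only on $t_2$. It is a normal location model with Fisher information at most $\bar f'\hat H\bar f$, because $\zeta$ only adds noise. Thus $t_1$ and $t_2$ are independent given the data, and their contributions to the posterior variance of $\vartheta$ add.

Put $\iota=\pi^2/\bar t^2$. Apply the van Trees inequality to $t_1$, and to $t_2$ conditionally on $\mathbf W$. This gives

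$$R_n\ge\frac{\sigma_m^4}{\sigma_m^2+\iota}-\sigma_m^4\bar t^2\Pr(G^c)+\mathbb E\Big[\mathbf 1_G\frac{(\hat P'\bar f)^2}{\bar f'\hat H\bar f+\iota}\Big]-o(1).$$

For $y\ge0$ we have $x^2/(y+\iota)\ge(2x-y)_+-\iota$. Therefore

$$R_n\ge\sigma_m^2+\mathbb E\min\{J(f)_+,A\}-2\iota-(\sigma_m^4\bar t^2+A)\Pr(G^c)-o(1).$$

The expectation is an average over designs in $\mathcal F(n^{-\eta'})$, and $\hat P'\bar f=O_p(1)$. Let $n\to\infty$, then $A'\to\infty$, then $\bar t\to\infty$. ∎

## D Additional technical results

**Lemma D.1.** *Suppose Assumptions O and M hold. There are constants $0<c_1<c_2$ such that, for any $\varepsilon_n\to0$ and uniformly over $\mathcal F(\varepsilon_n)$:*

*(i) the event $\mathcal E$ that the spectrum of $\hat H$ lies in $[c_1,c_2]$ has probability tending to one;*

*(ii) $\lambda_n\mathbb E\|(\hat H+\lambda_nI)^{-1}\hat P\|^2\to0$, $\mathbb E\hat v(\lambda_n)\le C$, and*

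$$\mathbb E\hat v(\lambda_n)\le\mathbb E[\mathbf 1_{\mathcal E}\min\{\hat v(\lambda_n),A\}]+C/A+o(1);$$

*(iii) $\mathbb E\hat v(\lambda_n)=v_\infty+o(1)$.*

*Proof. Statement (i).* Since $\tilde F\ge(1-\varepsilon_n)F$, a sample from $\tilde F$ can be generated so that it contains at least $(1-c)n$ draws from $F$, except with exponentially small probability. So the event $\mathcal E_1=\{\hat H\succeq c_1I\}$ has probability $1-O(n^{-3})$ for some $c_1>0$. Since $F\ge\tilde F/(1+\varepsilon_n)$, a sample of size $2n$ from $F$ likewise contains $n$ draws from $\tilde F$ with probability tending to one. This gives the upper bound on the spectrum.

*Statement (ii).* On $\mathcal E_1$, both $\hat v(\lambda_n)$ and $\|(\hat H+\lambda_nI)^{-1}\hat P\|^2$ are at most $C\|\hat P\|^2$, which is bounded in $L^2$. Off $\mathcal E_1$, both $\hat v(\lambda_n)$ and $\lambda_n\|(\hat H+\lambda_nI)^{-1}\hat P\|^2$ are at most $nb^2\|\hat P\|^2$. By Cauchy–Schwarz, this part contributes $O(n^{-1/2})$.

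*Statement (iii).* For fixed $\lambda>0$, the same splitting gives $\mathbb E|\hat v(\lambda_n)-\hat v(\lambda)|\le C\lambda+o(1)$. So it suffices to compare the means of $\hat v(\lambda)$ under $F$ and $\tilde F$.

Let $\hat P_{(i)}$, $\hat H_{(i)}$ and $\hat v_{(i)}$ omit the $i$th summands, and put $K=(\hat H_{(i)}+\lambda I)^{-1}$. The Sherman–Morrison formula gives

$$\hat v(\lambda)-\hat v_{(i)}=\frac{2m_i'K\hat P_{(i)}}n+\frac{m_i'Km_i}{n^2}-\frac{(p_i'K\hat P_{(i)}+p_i'Km_i/n)^2}{n\sigma_i^2+p_i'Kp_i}.$$

By (N.1), its mean absolute value is at most $C_\lambda/n$ whenever the observations are independent and each has law $F$ or $\tilde F$. Changing the law of one observation therefore changes $\mathbb E\hat v(\lambda)$ by at most $C_\lambda\varepsilon_n/n$. Sum over the $n$ observations, and then let $\lambda\downarrow0$. ∎
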